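# Error Bounds for a C Program Solving the Wave Equation: a Short Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boldo, Clément, Filliâtre, Mayero, Melquiond, and Weis verified a C implementation of the three-point scheme for the one-dimensional wave equation with constant velocity. Their theorem assumes a smooth solution bounded by 1, a fine enough grid satisfying the CFL condition, and explicit limits on the inputs. It bounds the method error and the round-off error, and it excludes runtime errors. We give a self-contained pen-and-paper proof under the same hypotheses, with constants at least as good. Both errors follow from one stability estimate in the maximum norm, which is obtained by computing a trace in two ways. No discrete energy and no inequality on Jacobi polynomials is needed.

**Keywords:** wave equation, finite differences, maximum-norm stability, round-off error, program correctness.

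## 1 Introduction

A program that solves a partial differential equation departs from the true solution twice. The equation is replaced by a scheme, which creates a *method error*. The scheme is then run in floating-point arithmetic, which creates a *round-off error*. For a linear scheme, both are accumulations of small local defects carried by the same recurrence. A sharp enough estimate for that recurrence should therefore handle both.

**The case study.** We consider the program for the vibrating string verified by Boldo et al. [1]. Under the hypotheses recalled in Section 2, and for a fine enough grid, they prove that it runs safely, that its method error is $O(\Delta x^2+\Delta t^2)$ in the discrete $L^2$ norm, and that each value at time step $k$ has round-off error at most $78\cdot2^{-53}(k+1)(k+2)$. They deduce an explicit bound on the total error.

We prove all four statements. The method error is obtained in the stronger maximum norm, with a constant that does not depend on the margin in the CFL condition.

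**Method.** We write the fundamental solution of the scheme as a sum of squares, using the binomial theorem and the triangular form of a $2\times2$ matrix. This gives a stability estimate, which we apply once to Taylor remainders and once to rounding errors. No result from the works cited below is assumed. Unlike the development of [1], the proof has not been machine-checked.

**Earlier work.** In [1] and its sequel [2], the two errors have separate proofs. The method error goes through a discrete energy, for which an evolution law and upper and lower estimates are established. The round-off error goes through a convolution formula originating in [3], and through the nonnegativity of the fundamental solution. Kauers and Pillwein obtained this nonnegativity by recognizing a sum of Jacobi polynomials and invoking the Askey–Gasper inequality [4]. It remains an axiom in the Coq development of [1], because of the amount of theory behind it.

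Mezzarobba [5] recast the round-off analysis with generating series, which removes the nested summations. As far as we know, his pointwise bound still rests on the same inequality. From [1, 3, 5] we keep the idea of exploiting nonnegativity, the odd extension at the boundary, the polynomial notation, and the induction on the range of the computed values.

The same nonnegative quantities occur in de Branges' proof of the Bieberbach conjecture, where they are called Weinstein functions; see [7, 8]. Their sign has been obtained from addition theorems for Legendre or Gegenbauer polynomials [6, 8], from positive definite spherical functions [9], and from computer-generated recurrences [10, 11]. Grinshpan [12] also connects a positivity property of Chebyshev polynomials with the discrete wave equation; we know that note only from its abstract.

Neither the inequality nor the appearance of squares is new. The matrices used in Lemma 1 are the classical representation matrices of $2\times2$ matrices on binary forms, whose entries involve Krawtchouk polynomials [13]. The inequality also follows, by setting $x=t$ and $y=t/z$, from the nonnegativity of the coefficients of
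$$\bigl(1-(1-a)x-ay-axz-(1-a)yz+xyz\bigr)^{-1},\qquad 0\le a\le1 .$$
That is a result of Koornwinder, treated by elementary means in [14, 15]. An equivalent series generates the transition probabilities of a beam splitter [16]. What we add is a direct derivation for the scheme, and the observation that it suffices for the whole theorem of [1].

**Outline.** Section 2 describes the equation, the scheme, and the program. Section 3 proves the stability estimate and deduces the error bounds. Section 4 concludes that the program meets its specification.

## 2 The Scheme and Its Implementation

### 2.1 The Continuous Problem

Let $\Omega=[x_{\min},x_{\max}]$ have length $L$, and let $c,T>0$. We are given a solution $p$ on $\Omega\times[0,T]$ of
$$p_{tt}-c^2p_{xx}=s,\qquad p(\cdot,0)=f,\qquad p_t(\cdot,0)=g,\qquad p(x_{\min},\cdot)=p(x_{\max},\cdot)=0. \tag{1}$$
As in [1], the source satisfies $s(\cdot,0)=0$, and $p$ is regular in the following sense.

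**(R)** For $n=3$ and $n=4$, there are $\alpha_n,C_n>0$ with this property. If two points of $\Omega\times[0,T]$ are at distance $d\le\alpha_n$, then the Taylor polynomial of $p$ of degree $n-1$ at the first point approximates $p$ at the second within $C_nd^{\,n}$.

Any solution of class $C^4$ satisfies (R). We set
$$\alpha=\min(1,\alpha_3,\alpha_4),\qquad K=C_3T+(1+c^2)\,C_4T^2 .$$

### 2.2 The Discrete Problem

Let $N\ge2$ be an integer and let $\Delta t>0$. Define
$$\Delta x=\frac LN,\qquad x_i=x_{\min}+i\Delta x,\qquad h=\sqrt{\Delta x^2+\Delta t^2},\qquad a=\Bigl(\frac{c\,\Delta t}{\Delta x}\Bigr)^2 .$$
We assume the CFL condition $a\le1$ throughout.

A *grid vector* is a real vector $q=(q_i)_{0\le i\le N}$ with $q_0=q_N=0$, so it is specified by its interior entries. We write $\|q\|=\max_i|q_i|$. The norm used in [1] satisfies
$$\|q\|_{\Delta x}=\Bigl(\Delta x\sum_iq_i^2\Bigr)^{1/2}\le\sqrt L\,\|q\|. \tag{2}$$

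Two operators act on grid vectors:
$$(Dq)_i=q_{i+1}-2q_i+q_{i-1}\quad(0<i<N),\qquad B=2I+aD .$$
The weights $a$, $2-2a$, $a$ of $B$ are nonnegative, so $\|Bq\|\le2\|q\|$.

A bar denotes the grid vector obtained by sampling at the interior nodes; for instance $\bar p^{\,k}_i=p(x_i,k\Delta t)$. The three-point scheme is
$$p^0=\bar f,\qquad p^1=\tfrac12Bp^0+\Delta t\,\bar g,\qquad p^{k}=Bp^{k-1}-p^{k-2}+\Delta t^2\,\bar s^{\,k-1}\quad(k\ge2). \tag{3}$$

### 2.3 Program

Here is the body of the function verified in [1], without declarations or annotations.

```c
dx = 1./ni;  a1 = dt/dx*v;  a = a1*a1;
p = array2d_alloc(ni+1, nk+1);

p[0][0] = 0.;
for (i=1; i<ni; i++) p[i][0] = p_zero(xs, l, i*dx);
p[ni][0] = 0.;

p[0][1] = 0.;
for (i=1; i<ni; i++) {
  dp = p[i+1][0] - 2.*p[i][0] + p[i-1][0];
  p[i][1] = p[i][0] + 0.5*a*dp;
}
p[ni][1] = 0.;

for (k=1; k<nk; k++) {
  p[0][k+1] = 0.;
  for (i=1; i<ni; i++) {
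    dp = p[i+1][k] - 2.*p[i][k] + p[i-1][k];
    p[i][k+1] = 2.*p[i][k] - p[i][k-1] + a*dp;
  }
  p[ni][k+1] = 0.;
}
return p;
```

Operations are performed as written, in IEEE-754 binary64 arithmetic with rounding to nearest. Let $u=2^{-53}$. We write $\underline a$ and $\underline p^k_i$ for the values stored in `a` and `p[i][k]`.

The following hypotheses, together called **(P)**, come from the annotations in [1, Appendix A].

- $\Omega=[0,1]$, $g=0$, $s=0$, and $|p(x,t)|\le1$.
- The integers `ni` $=N$ and `nk` $=k_{\max}$ satisfy $2\le N\le2^{31}-2$, $\;2\le k_{\max}\le7\,598\,581$, and $k_{\max}\Delta t\le T$.
- $\mathtt v=c$, $\;\mathtt{dt}>0$, and $|\Delta t-\mathtt{dt}|\le4u\cdot\mathtt{dt}$.
- $\Delta t\ge2^{-1000}$ and $2^{-500}\le c\Delta t/\Delta x\le1-8u$.
- The allocator returns valid, disjoint rows. The argument `l` is nonzero, as `p_zero` requires, and the call to `p_zero` at index $i$ returns $f(x_i)$ within $28u$.

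## 3 Bounding the Errors

### 3.1 Stability

Define polynomials by $V_{-1}=0$, $V_0=1$, and $V_{k+1}(X)=XV_k(X)-V_{k-1}(X)$. They are rescaled Chebyshev polynomials of the second kind. By induction on $k$,
$$V_k(\nu+\nu^{-1})=\sum_{m=0}^k\nu^{2m-k}\qquad(\nu\in\mathbb C,\ \nu\neq0). \tag{4}$$

Let $b(z)=2(1-a)+a(z+z^{-1})$. The coefficients of the Laurent polynomial $V_k(b(z))$ form the fundamental solution, denoted by $\lambda^k_j$ in [1].

**Lemma 1.** *For $0\le a\le1$ and $k\ge0$, the coefficients of $V_k(b(z))$ are nonnegative and sum to $k+1$.*

*Proof.* The sum is $V_k(b(1))=V_k(2)=k+1$, by (4).

For a complex $2\times2$ matrix $M$, consider the substitution $F(x,y)\mapsto F\bigl((x,y)M\bigr)$ on homogeneous polynomials of degree $k$. Let $\widehat M$ be its matrix in the basis $x^my^{k-m}$, $0\le m\le k$. Then $\widehat{M_1M_2}=\widehat M_1\widehat M_2$, so similar matrices $M$ give similar matrices $\widehat M$.

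If $M$ is triangular with diagonal $(\nu,\nu^{-1})$, then $\widehat M$ is triangular with diagonal entries $\nu^{2m-k}$. Every matrix of determinant 1 is similar to such an $M$. So (4) gives
$$\operatorname{tr}\widehat M=V_k(\operatorname{tr}M)\qquad\text{whenever }\det M=1 .$$

Now let $\beta=\sqrt a$, $\gamma=\sqrt{1-a}$, and $z\ne0$, and take
$$M=ZRZ^{-1}R,\qquad Z=\begin{pmatrix}z&0\\0&1\end{pmatrix},\qquad R=\begin{pmatrix}\gamma&\beta\\\beta&-\gamma\end{pmatrix}.$$
We have $\det M=(\det R)^2=1$ and $\operatorname{tr}M=2\gamma^2+\beta^2(z+z^{-1})=b(z)$. Since $\widehat Z$ is diagonal with entries $z^m$,
$$V_k(b(z))=\operatorname{tr}\bigl(\widehat Z\widehat R\widehat Z^{-1}\widehat R\bigr)=\sum_{m,n=0}^k\widehat R_{mn}\widehat R_{nm}\,z^{m-n}.$$

By definition, $\sum_m\widehat R_{mn}x^m=(\gamma x+\beta)^n(\beta x-\gamma)^{k-n}$. By the binomial theorem, the real numbers $G_{mn}=\binom kn\widehat R_{mn}$ therefore satisfy
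$$\sum_{m,n}G_{mn}\,x^mw^n=(\gamma xw+\beta x+\beta w-\gamma)^k .$$
The right-hand side is symmetric in $x$ and $w$. Hence $G_{mn}=G_{nm}$, and
$$V_k(b(z))=\sum_{m,n=0}^k\frac{G_{mn}^2}{\binom km\binom kn}\;z^{m-n}. \qquad\square$$

For example, when $k=2$, this writes the constant coefficient $3-8a+6a^2$ as $2(1-a)^2+(1-2a)^2$.

The *residuals* of a sequence of grid vectors $q^0,q^1,\dots$ are
$$r^0=q^0,\qquad r^1=q^1-Bq^0,\qquad r^l=q^l-Bq^{l-1}+q^{l-2}\quad(l\ge2).$$

**Lemma 2.** *For $0\le a\le1$, every sequence of grid vectors satisfies*
$$\|q^k\|\le\sum_{l=0}^k(k-l+1)\,\|r^l\| .$$

*Proof.* We have $q^k=\sum_{l=0}^kV_{k-l}(B)\,r^l$. Indeed, once the residuals are expanded, $q^k$ has coefficient $I$, and $q^{k-j}$ has coefficient $V_j(B)-BV_{j-1}(B)+V_{j-2}(B)=0$ for $1\le j\le k$.

Extend each grid vector to an odd, $2N$-periodic sequence on $\mathbb Z$. This preserves the maximum norm and turns $B$ into $b(S)$, where $(Sq)_i=q_{i+1}$. By Lemma 1, $V_j(b(S))$ is a combination of shifts with nonnegative weights of sum $j+1$. Shifts preserve the maximum norm, so $\|V_j(B)r\|\le(j+1)\|r\|$ for every grid vector $r$. $\square$

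### 3.2 Method Error

This subsection does not use (P), so the interval, the initial velocity, and the source are as general as in Section 2.1.

**Theorem 1.** *Assume (R), $a\le1$, and $h\le\alpha$. Then $\|\bar p^{\,k}-p^k\|\le Kh^2$ whenever $k\Delta t\le T$.*

*Proof.* At an interior node $(x_i,l\Delta t)$, add the Taylor expansions of degree 3 for two opposite increments. The odd terms cancel. Since $a\Delta x^2=c^2\Delta t^2$, we get
$$\bigl|a(D\bar p^{\,l})_i-c^2\Delta t^2\,p_{xx}(x_i,l\Delta t)\bigr|\le2c^2C_4\Delta t^2\Delta x^2\qquad(0\le l<k), \tag{5}$$
$$\bigl|\bar p^{\,l+1}_i-2\bar p^{\,l}_i+\bar p^{\,l-1}_i-\Delta t^2\,p_{tt}(x_i,l\Delta t)\bigr|\le2C_4\Delta t^4\qquad(1\le l<k). \tag{6}$$
For $k\ge1$, the expansion of degree 2 at $(x_i,0)$ gives
$$\bigl|\bar p^{\,1}_i-\bar p^{\,0}_i-\Delta t\,g(x_i)-\tfrac12\Delta t^2\,p_{tt}(x_i,0)\bigr|\le C_3\Delta t^3. \tag{7}$$

By (3), the residuals of $q^l=\bar p^{\,l}-p^l$ are $r^0=0$ and
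$$r^1=\bar p^{\,1}-\bar p^{\,0}-\Delta t\,\bar g-\tfrac12aD\bar p^{\,0},$$
$$r^{l+1}=\bar p^{\,l+1}-2\bar p^{\,l}+\bar p^{\,l-1}-aD\bar p^{\,l}-\Delta t^2\,\bar s^{\,l}\qquad(l\ge1).$$
Insert (5)–(7). The second derivatives and the source cancel, by (1) and $s(\cdot,0)=0$. With $\kappa=(1+c^2)C_4\Delta t^2h^2$, this leaves
$$\|r^1\|\le C_3\Delta t\,h^2+\kappa,\qquad\|r^l\|\le2\kappa\quad(2\le l\le k).$$
Lemma 2 now gives
$$\|q^k\|\le k\,(C_3\Delta t\,h^2+\kappa)+k(k-1)\,\kappa=C_3\,k\Delta t\,h^2+k^2\kappa\le Kh^2. \qquad\square$$

### 3.3 Round-off Error

We use three basic properties of binary64 rounding.

- In the normal range, its relative error is at most $u$.
- It is monotone, so any bound that is a floating-point number survives rounding.
- If $|y|\le2^e$ for an integer $0\le e\le1023$, then rounding moves $y$ by at most $2^{e-1}u$. This includes the case of underflow.

Set
$$\rho_k=76\,u\,(k+1)(k+2).$$
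Under (P), we have $\rho_k\le\frac12$ for $k\le k_{\max}$, because $76\cdot(7.6\cdot10^6)^2<4.4\cdot10^{15}<2^{52}$.

#### 3.3.1 The Stored Coefficient

**Lemma 3.** *Assume (P) and $h\le1$. Then $\underline a$ is computed without overflow or division by zero, $\;2^{-1001}\le\underline a\le1$, and $|\underline a-a|\le16u$.*

*Proof.* The four operations approximate $\Delta x$, $\Delta t/\Delta x$, $\sqrt a$, and $a$, which all lie in $[2^{-1000},2^{31}]$. Each result in turn is within a factor 2 of its ideal value, so it lies in the normal range. Therefore
$$\frac{\underline a}{a}=\frac{(1+\varepsilon_2)^2(1+\varepsilon_3)^2(1+\varepsilon_4)}{(1+\varepsilon_0)^2(1+\varepsilon_1)^2},$$
where $|\varepsilon_0|\le4u$ accounts for `dt`, and $|\varepsilon_1|,\dots,|\varepsilon_4|\le u$.

This ratio and its inverse are both at least $(1-4u)^2(1-u)^7\ge1-15u$. Hence $|\underline a/a-1|\le16u$, which gives the error bound and the lower bound. Finally, $\underline a\le(1-8u)^2/(1-15u)\le1$. $\square$

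#### 3.3.2 Local Errors and Their Accumulation

The case $\sigma=1$ of the next lemma is the setting of [1, Section 3.2], where the computed values lie in $[-2,2]$. Larger values of $\sigma$ serve only to cover coarse grids.

**Lemma 4.** *Assume (P) and $h\le1$. Let $k\le k_{\max}$, and let $\sigma$ be a power of two with $1\le\sigma\le2^{24}$. If $\|\underline p^l\|\le2\sigma$ for all $l<k$, then $\underline p^k$ is computed without overflow and $\|\underline p^k-p^k\|\le\sigma\rho_k$.*

*Proof.* Consider the computation of an interior value $\underline p^l_i$ with $2\le l\le k$. Doubling is exact, so five operations are rounded. None of them overflows:

| Operation | Bound on the result | Bound on its rounding error |
|---|---|---|
| subtraction in `dp` | $6\sigma$ | $4\sigma u$ |
| addition in `dp` | $8\sigma$ | $4\sigma u$ |
| product `a*dp` | $8\sigma$ | $4\sigma u$ |
| subtraction $2\underline p^{l-1}_i-\underline p^{l-2}_i$ | $6\sigma$ | $4\sigma u$ |
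| final addition | $14\sigma$ | $8\sigma u$ |

The first two errors are multiplied by $\underline a\le1$, so the five contribute at most $24\sigma u$. Replacing $\underline a$ by $a$ costs at most $16u\,\|D\underline p^{l-1}\|\le128\sigma u$. Thus
$$\|\underline p^l-B\underline p^{l-1}+\underline p^{l-2}\|\le152\,\sigma u .$$

For $l=1$, the product `0.5*a` is exact, by Lemma 3. The errors on `dp` and on $\underline a$ are halved, and contribute at most $(8+128)\sigma u/2$. The remaining product and sum are bounded by $4\sigma$ and $6\sigma$, and contribute at most $2\sigma u$ and $4\sigma u$. Thus
$$\|\underline p^1-\tfrac12B\underline p^0\|\le74\,\sigma u .$$

Now take $q^l=\underline p^l-p^l$. By (P), $\|r^0\|\le28u$. By (3),
$$r^1=\bigl(\underline p^1-\tfrac12B\underline p^0\bigr)-\tfrac12Bq^0,\qquad r^l=\underline p^l-B\underline p^{l-1}+\underline p^{l-2}\quad(l\ge2).$$
So $\|r^1\|\le74\sigma u+28u$, and every residual up to index $k$ has norm at most $152\sigma u$. Lemma 2 gives $\|q^k\|\le152\sigma u\,(k+1)(k+2)/2=\sigma\rho_k$. $\square$

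#### 3.3.3 The Global Bound

**Theorem 2.** *Assume (R), (P), and $h\le\alpha$. Then no floating-point operation overflows, and for all $k\le k_{\max}$,*
$$\|\underline p^k-p^k\|\le\rho_k+Kh^2 .$$
*If moreover $Kh^2\le\frac12$, then $\|\underline p^k\|\le2$ and*
$$\|\underline p^k-p^k\|\le\rho_k=76\cdot2^{-53}(k+1)(k+2).$$

*Proof.* Let $\sigma\ge1$ be the least power of two such that $\|p^k\|\le\frac32\sigma$ for all $k\le k_{\max}$. The residuals of $(p^k)$ are $p^0,\ -\frac12Bp^0,\ 0,\ 0,\dots$, and $\|p^0\|\le1$. So Lemma 2 gives $\|p^k\|\le2k+1<2^{24}$, and $\sigma\le2^{24}$.

We argue by induction on $k$. If $\|\underline p^l\|\le2\sigma$ for all $l<k$, then Lemma 4 excludes overflow at step $k$ and gives
$$\|\underline p^k-p^k\|\le\sigma\rho_k,\qquad\text{hence}\qquad\|\underline p^k\|\le\tfrac32\sigma+\tfrac12\sigma=2\sigma .$$
These bounds therefore hold for all $k\le k_{\max}$. If $\sigma=1$, all the claims follow.

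Suppose $\sigma\ge2$. The minimality of $\sigma$ and Theorem 1 give $\frac34\sigma<\max_k\|p^k\|\le1+Kh^2$. Hence
$$Kh^2>\tfrac34\sigma-1\ge\tfrac12(\sigma-1)\ge\tfrac12 .$$
So only the first bound is claimed in this case, and it follows from $\sigma\rho_k\le\rho_k+\frac12(\sigma-1)\le\rho_k+Kh^2$. $\square$

### 3.4 Total Error

**Theorem 3.** *Assume (R), (P), and $h\le\alpha$. Then for all $k\le k_{\max}$,*
$$\|\underline p^k-\bar p^{\,k}\|\le2K\,(\Delta x^2+\Delta t^2)+228\cdot2^{-53}\,\frac{T^2}{\Delta t^2}.$$

*Proof.* Add the bounds of Theorems 1 and 2. Since $k_{\max}\ge2$, we have $(k+1)(k+2)\le3k_{\max}^2\le3T^2/\Delta t^2$. $\square$

This contains the estimate of [1, Section 3.3]. There, for $c\Delta t/\Delta x\le1-\xi$ with $0<\xi<1$, and for $h\le\min(\alpha,T/2)$, the total error in the norm $\|\cdot\|_{\Delta x}$ is bounded by $C_eh^2+C_\Delta/\Delta t^2$, where
$$C_e=2\mu T\sqrt L\,\Bigl(\frac{C'}{\sqrt2}+\mu(T+1)C''\Bigr),\qquad C_\Delta=234\,u\,T^2\sqrt{L+1}.$$
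The constants in $C_e$ satisfy $\mu=\sqrt{2/(2\xi-\xi^2)}\ge\sqrt2$, $\;C'\ge C_3$, and $C''\ge2(1+c^2)C_4$. Hence
$$2K\sqrt L\le C_e,\qquad228\,u\,T^2\sqrt L\le C_\Delta,$$
and (2) gives their estimate. In the same way, Theorem 1 gives their bound $C_eh^2$ on the method error.

These formulas are written for any $L$, although the code fixes $L=1$. Our error analysis uses $L=1$ only in Lemma 3. It applies to any interval for which the stored coefficient satisfies the conclusion of that lemma.

## 4 Correctness of the Program

The specification in [1, Appendix A] involves a threshold `alpha_conv` and a constant `C_conv`, both independent of the grid. We may take
$$\alpha_{\rm conv}=\min\bigl(\alpha,(2K)^{-1/2}\bigr),\qquad C_{\rm conv}=K .$$

**Theorem 4.** *Assume (R), (P), and $h<\alpha_{\rm conv}$. Then the program terminates with no invalid memory access, overflow, or division by zero. For all $0\le i\le N$ and $0\le k\le k_{\max}$,*
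$$|\underline p^k_i-p^k_i|\le78\cdot2^{-53}(k+1)(k+2),\qquad\|\bar p^{\,k}-p^k\|_{\Delta x}\le C_{\rm conv}\,(\Delta x^2+\Delta t^2).$$

*Proof.* Since $Kh^2\le\frac12$, the two inequalities follow from Theorem 2, Theorem 1, and (2). Lemma 3 and Theorem 2 exclude floating-point overflow and division by zero.

Every loop counter increases to a fixed bound, and no integer exceeds $\max(N,k_{\max})+1\le2^{31}-1$. Inside the loops, $1\le i<N$ and $1\le k<k_{\max}$, so all accesses fall within the allocated array. The rows are disjoint, and each entry is written exactly once, before any read of it. The array thus holds the values $\underline p^k_i$ analyzed in Section 3.3. $\square$

## 5 Conclusion

Under the hypotheses of [1], the correctness of the program reduces to Lemma 2, three Taylor estimates, and a count of rounding errors. The energy argument is no longer needed, because the estimate that controls round-off also controls the method error. That estimate is pointwise, so it also gives the range of the computed values directly. The statement that [1] takes as an axiom is proved in Lemma 1 by finite-dimensional linear algebra.

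The argument relies on one space dimension and a constant velocity, whereas energy methods apply more widely. Formalizing Lemma 1 would remove the axiom on Jacobi polynomials from the Coq development of [1]; we have not carried this out.
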